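# Where Federated Averaging Converges: A $1/\eta$ Sharpness Law and the Implicit Regularizer to All Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward error analysis suggests that non-IID data pushes FedAvg toward sharp minima. Its expansion, however, needs a small learning rate $\eta$ relative to the curvature, so it cannot tell where the sharpening ends. We show that the answer is governed by the value $1/\eta$. On a scale-invariant network, if FedAvg with exact gradients and at least two local steps converges while the clients still disagree, its local sharpness must reach $1/\eta$ in the limit. This holds for every learning rate and every amount of heterogeneity, and the constant is optimal. We prove related results for other architectures. For small isotropic label heterogeneity, we then derive the implicit regularizers of FedAvg, FedSAM and SCAFFOLD on a manifold of minimizers, to all orders in the learning rate and the number of local steps. They give an exact threshold between flattening and sharpening. In sparse regression this threshold decides generalization. Below it FedAvg recovers the target, and above it FedAvg does almost no better than the zero predictor.

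## 1 Introduction

In federated learning, clients take several gradient steps on their own data and a server combines the results. FedAvg (McMahan et al. 2017) combines them by averaging. On non-IID data it tends to find sharper and less accurate models than centralized training. FedSAM (Caldarola et al. 2022; Qu et al. 2022) and SCAFFOLD (Karimireddy et al. 2020) are two common remedies.

Lim, Kim and Moon (2025) studied these methods by backward error analysis. They found a *dispersion term* in the modified loss of FedAvg, which rewards disagreement among client gradients. They argued that this term leads to sharp minima and that the next order works against it. In their experiments FedAvg ended sharper than SGD and became flatter as local epochs were added.

This leaves open which minimum each method selects, and whether the choice harms generalization. A truncated expansion cannot decide this. With $E$ local steps it needs $E\eta$ times the curvature to be small, and we show that FedAvg often cannot stop in that regime. We therefore work without expanding in $\eta$.

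**Contributions.**

- We prove a sharpness law with the optimal constant $1/\eta$ for scale-invariant networks and arbitrary non-IID data (Theorem 2). Theorems 3 and 4 treat other architectures.
- We compute the implicit regularizers of the three methods in closed form and prove that the iterates follow them (Theorem 5). This gives the sharpness that FedAvg selects under mini-batch noise (Corollary 6).
- We prove a generalization gap between FedAvg and centralized SGD, which both FedSAM and SCAFFOLD close (Theorem 7).

## 2 Related Work

**Convergence on non-IID data.** Recent sharp rates for Local SGD (Patel et al. 2026) and SCAFFOLD (Tovmasyan et al. 2026) treat smoothness as a fixed constant. Tang and Peng (2026) study stationary bias for strongly convex losses. These results do not address selection among minimizers. Khandelwal, Crawshaw and Liu (2026) examine federated methods empirically at the edge of stability, the regime in which the sharpness of gradient descent sits near $2/\eta$ (Cohen et al. 2021). Our value $1/\eta$ lies inside the stable range and comes from averaging.

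**Implicit regularization.** Barrett and Dherin (2021) and Smith et al. (2021) derived first-order modified losses for gradient descent and SGD. Blanc et al. (2020), Damian, Ma and Lee (2021), and Li, Wang and Arora (2022) showed that label noise moves SGD toward flat minimizers. The last of these also proved sparse recovery. The closest work to Theorem 5 is Gu et al. (2023), who showed that local steps strengthen this flattening for IID clients as $\eta\to0$. We allow non-IID labels and finite $\eta$, and the direction can reverse. Arora, Li and Lyu (2019) used the growth of the norm to analyze gradient descent on scale-invariant losses, and Kunin et al. (2021) studied such identities for other symmetries. We use the same starting point.

**Local steps and meta-learning.** Nichol, Achiam and Schulman (2018) and Charles and Konečný (2021) related local steps to fast adaptation. Collins et al. (2022) proved that FedAvg learns a shared linear representation when it is initialized with curvature near $1/\eta$. To our knowledge, this scale had not been shown to be forced on FedAvg in nonlinear models.

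## 3 Sharpness Analysis

### 3.1 The idea of the analysis

**Notations.** There are $m$ clients with losses $\mathcal L_j$, and $\mathcal L=\frac1m\sum_j\mathcal L_j$. A round of FedAvg maps $\omega$ to $\omega^+$ by

$$
\omega_{j0}=\omega,\qquad \omega_{j,k+1}=\omega_{jk}-\eta g_{jk},\qquad \omega^+=\frac1m\sum_j\omega_{jE}.
$$

The parameter after $r$ rounds is $\omega_r$. In this section $E\ge2$ and $g_{jk}=\nabla\mathcal L_j(\omega_{jk})$.

The *drift* is $\delta(\omega)=\max_{j,\,k<E}\|\omega_{jk}-\omega\|$. It vanishes exactly when every client is stationary at $\omega$.

The *local sharpness* $\Lambda(\omega)$ is the supremum of $\|\nabla^2\mathcal L_j\|$ over all clients $j$ and all closed balls that have a segment $[\omega_{jk},\omega_{jl}]$, with $k,l<E$, as a diameter. These balls lie within $2\delta(\omega)$ of $\omega$. We set $\Lambda=\infty$ if a loss is not $C^2$ on one of its balls.

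The key fact is that, below sharpness $1/\eta$, the steps of gradient descent are positively correlated in total. This holds however long the run is, and it needs no convexity.

**Lemma 1.** *If $\eta\Lambda(\omega)\le1$, then for every client $j$,*

$$
\sum_{0\le l<k<E}\langle g_{jk},g_{jl}\rangle\ \ge\ \frac{(1-\eta\Lambda(\omega))^2}{8}\sum_{k<E}\|g_{jk}\|^2 .
$$

We will show that at a fixed point of FedAvg, the architecture can force the left side to average to zero over the clients.

### 3.2 Analysis for normalized networks

A loss is *scale-invariant* if $\mathcal L_j(t\omega)=\mathcal L_j(\omega)$ for all $t>0$. This is the standard model of a network whose trained layers are followed by normalization. It implies $\langle\omega_{jk},g_{jk}\rangle=0$. Since $\omega=\omega_{jk}+\eta\sum_{l<k}g_{jl}$, we obtain the exact identity

$$
\langle\omega,\omega^+-\omega\rangle=-\frac{\eta^2}{m}\sum_j\sum_{l<k}\langle g_{jk},g_{jl}\rangle. \tag{1}
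$$

**Theorem 2.** *Let the losses be scale-invariant and $C^2$ away from the origin. Take any $\eta>0$, any $E\ge2$ and any initialization. If $\omega_r/\|\omega_r\|$ converges to $\theta$, then either $\nabla\mathcal L_j(\theta)=0$ for every client, or*

$$
\limsup_{r\to\infty}\Lambda(\omega_r)\ge\frac1\eta .
$$

*For every $E\ge2$, the statement fails if $1/\eta$ is replaced by $c/\eta$ with $c>1$.*

**A smaller learning rate does not help.** Under centralized gradient descent the norm never decreases, so the Hessians at the iterates stay bounded independently of $\eta$. FedAvg instead shrinks the weights, which raises the effective learning rate $\eta/\|\omega\|^2$. If it converges while the clients disagree, the usual hypothesis $E\eta\Lambda\ll1$ must fail, whatever $\eta$ was chosen.

### 3.3 Analysis for other architectures

Let $F:\mathbb R^d\to\mathbb R^n$ be a smooth map collecting the outputs of a model. Let $\mathcal L_j=\ell_j\circ F$, where the $\ell_j$ are arbitrary $C^2$ functions. We call $\omega$ *rich* if the $n+n^2$ vectors $\nabla F_a(\omega)$ and $\nabla^2F_a(\omega)\nabla F_b(\omega)$ are linearly independent.

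For example, take a two-layer tanh network of width at least $n+n^2$ on $n\ge3$ inputs, any three of which are linearly independent. Then almost every parameter is rich (Appendix A).

**Theorem 3.** *Let $\mathcal K$ be a compact set of rich points. There are $C,\delta_0>0$, depending only on $F$ and $\mathcal K$, such that every fixed point $\omega\in\mathcal K$ of FedAvg with $0<\delta(\omega)\le\delta_0$ satisfies*

$$
\Lambda(\omega)\ge\frac{1-C\sqrt{E\,\delta(\omega)}}{\eta}.
$$

The next result does not need richness. A *rescaling symmetry* is a symmetric matrix $S$ such that $\mathcal L_j(e^{tS}\omega)=\mathcal L_j(\omega)$ for all $j,t,\omega$. One normalized layer provides such a symmetry. So does any product of two trained matrices, such as a query–key product or a low-rank adapter.

**Theorem 4.** *Let the losses be smooth near a compact set $\mathcal K$ and have a rescaling symmetry $S$. Suppose that at each critical point of $\mathcal L$ in $\mathcal K$, some client has $S\nabla\mathcal L_j\ne0$. Then there is $\tau_0>0$ such that, for $E\ge2$ and $E\eta\le\tau_0$, every fixed point of FedAvg in $\mathcal K$ is linearly unstable. The initializations from which FedAvg stays in $\mathcal K$ and converges have Lebesgue measure zero.*

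## 4 All Orders of the Implicit Regularizer

Section 3 restricts where FedAvg can stop. We now describe how the three methods move, with mini-batch noise included.

**Setting.** Let $\mathcal L=\ell\circ F$, where $\ell$ is smooth and has a nondegenerate minimum at $y^*$. After a linear change of outputs, $\nabla^2\ell(y^*)=I$. Write $J=DF$ and $K=JJ^\top$. The set

$$
\Gamma=\{\omega:F(\omega)=y^*,\ \operatorname{rank}J(\omega)=n\}
$$

is a manifold of minimizers. On it $\nabla^2\mathcal L=J^\top J$, whose nonzero eigenvalues are those of $K$. At local step $k$, client $j$ uses the loss

$$
\mathcal L_{jk}(\omega)=\mathcal L(\omega)-\varepsilon\langle c_j+\xi_{jk},F(\omega)\rangle .
$$

For squared loss and cross-entropy this is a perturbation of the labels. The offsets $c_j$ are fixed. The noises $\xi_{jk}$ are bounded and i.i.d. over clients, steps and rounds. We assume

$$
\sum_jc_j=0,\qquad \frac1m\sum_jc_jc_j^\top=\zeta^2I,\qquad \mathbb E\xi=0,\qquad \mathbb E\xi\xi^\top=\sigma^2I. \tag{2}
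$$

Both gradient covariances are then proportional to the Hessian on $\Gamma$. This is an exact form of the Fisher approximation used by Lim, Kim and Moon.

We allow any $E\ge1$ and $m\ge1$. The methods are as follows.

- FedAvg uses $g_{jk}=\nabla\mathcal L_{jk}(\omega_{jk})$.
- FedSAM with radius $\rho$ uses $g_{jk}=\nabla\mathcal L_{jk}\big(\omega_{jk}+\rho\nabla\mathcal L_{jk}(\omega_{jk})\big)$.
- SCAFFOLD computes $g_{jk}$ as FedAvg does and steps along $g_{jk}-b_j$. The corrections start at zero and are updated by $b_j^+=b_j-(\omega_{jE}-\omega^+)/(E\eta)$. This is its Option II with unit server step.

For an eigenvalue $\lambda$, put $\tilde\eta=\eta(1+\rho\lambda)$ and $x=1-\tilde\eta\lambda$, where $\rho=0$ except for FedSAM. We call $\lambda$ *stable* if $|x|<1$. Define

$$
s_k=\sum_{l<k}x^l,\qquad q=\sum_{l<E}x^{2l},
$$

$$
\mathcal D=\frac{s_E^2-q}{2}=\frac{x\,s_{E-1}s_E}{1+x},\qquad
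\mathcal N=\frac{E-(1-\frac1m)q}{1+x}.
$$

For each method, define $\psi$ by $\psi(0)=0$ and

$$
2\psi'_{\rm FedAvg}(\lambda)=\eta^2(\sigma^2\mathcal N-\zeta^2\mathcal D), \tag{3}
$$

$$
2\psi'_{\rm FedSAM}(\lambda)=\tilde\eta^2(\sigma^2\mathcal N-\zeta^2\mathcal D)+\tilde\eta\rho\Big(\zeta^2q+\sigma^2\big(E+(1-x)\mathcal N\big)\Big), \tag{4}
$$

$$
2\psi'_{\rm SCAFFOLD}(\lambda)=\eta^2\sigma^2\Big(\mathcal N+\frac{(1-\frac1m)(1-x)\,q}{s_E(2E-s_E)}\sum_{k<E}s_k^2\Big). \tag{5}
$$

**Theorem 5.** *Fix a method and all its parameters other than $\varepsilon$. Let $p:[0,T]\to\Gamma$ solve the Riemannian gradient flow*

$$
\dot p=-\nabla_\Gamma\operatorname{tr}\psi\big(\nabla^2\mathcal L(p)\big), \tag{6}
$$

*and suppose that all eigenvalues of $K(p(t))$ are stable. Start the method at $p(0)$. For each $\gamma>0$ there is $C$ such that, for all small $\varepsilon$, with probability at least $1-\gamma$,*

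$$
\max_{r\le T/\varepsilon^2}\|\omega_r-p(\varepsilon^2r)\|\le C\varepsilon .
$$

**Earlier formulas as special cases.** For small $E\eta\lambda$, equation (3) gives

$$
\psi'_{\rm FedAvg}\approx\frac{E\eta^2}{4}\Big(\frac{\sigma^2}{m}-(E-1)\zeta^2\Big).
$$

The $\zeta$ part agrees with the modified loss of Lim, Kim and Moon for exact local gradients. Setting $E=1$ gives the logarithmic regularizer of Damian, Ma and Lee. Setting $\zeta=0$ and letting $\eta\to0$ with $E\eta$ fixed gives the label-noise regularizer of Gu et al.

**Corollary 6.** *Let $E\ge2$ and $\zeta>0$. On the stable range the following hold.*

1. *If $(E-1)\zeta^2\le\sigma^2/m$, then $\psi_{\rm FedAvg}$ is increasing.*
2. *If $(E-1)\zeta^2>\sigma^2/m$, then $\psi_{\rm FedAvg}$ decreases up to a unique $\lambda_*\in(0,1/\eta]$ and increases after it, with $\psi''(\lambda_*)>0$. At every rich rest point of (6), all $n$ nonzero Hessian eigenvalues equal $\lambda_*$.*
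3. *If $\sigma=0$, then $\lambda_*=1/\eta$ for every $E$. If $\sigma>0$, then $\lambda_*\sim\zeta/(\sigma\eta\sqrt E)$ as $E\to\infty$.*
4. *$\psi_{\rm FedSAM}$ is increasing if $\rho\ge(E-1)\eta$. If $\sigma=0$ and $\rho\le(E-1)\eta/2$, it is decreasing near zero.*
5. *$\psi_{\rm SCAFFOLD}$ does not depend on $\zeta$, and it is increasing if $\sigma>0$.*

**Sharp and flat minima.** Parts 2 and 3 account for both trends seen by Lim, Kim and Moon. Heterogeneity gives FedAvg a positive preferred sharpness, which centralized SGD lacks. With mini-batch noise, many local steps lower that value again.

For $\sigma=0$, the value $1/\eta$ does not rely on isotropy. For arbitrary offsets with sum zero, every nonzero client gradient at a rich rest point of the limiting dynamics is a Hessian eigenvector with eigenvalue $1/\eta$ (Appendix B).

**Limits of the corrections.** The radius $(E-1)\eta/2$ cancels the dispersion term at first order, yet FedSAM still sharpens at that radius. Twice that radius suffices. In this setting SCAFFOLD removes the effect of the offsets at every order in $\eta$.

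### 4.1 Implicit regularizer and generalization

Consider the diagonal linear network $F(u,v)=Xw$ with $w=(u^2-v^2)/2\in\mathbb R^D$, where operations on vectors are entrywise. The loss is $\frac12\|Xw-Xw^*\|^2$, and $w^*$ has at most $\kappa$ nonzero entries. For isotropic test inputs, the test error is proportional to $\|w-w^*\|^2$.

Assume that $X\in\mathbb R^{n\times D}$ has orthonormal rows and columns of equal norm. Assume also the *null space property*: $\|e_I\|_1<\|e_{I^c}\|_1$ for all nonzero $e\in\ker X$ and all $|I|\le\kappa$. Such a matrix can be formed from $n=O(\kappa\log^4D)$ rows of a normalized Hadamard matrix (Rudelson and Vershynin 2008).

Fix $a>0$. We start at the point of $\Gamma$ with $u,v>0$, $uv=a\mathbf 1$ and $\log(u/v)\in\operatorname{range}X^\top$. This is where gradient flow from $u=v=\sqrt a\,\mathbf 1$ ends (Woodworth et al. 2020). Centralized SGD on the pooled data is the case $m=E=1$ of Theorem 5, with no offset and with noise variance $\zeta^2+\sigma^2$.

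**Theorem 7.** *Let $E\ge2$ and $\zeta>0$. For all sufficiently small $\eta$, the flow (6) exists for all time and has stable eigenvalues in each of the following cases.*

*(a) For centralized SGD, for FedSAM with $\rho=(E-1)\eta$, for SCAFFOLD with $\sigma>0$, and for FedAvg with $(E-1)\zeta^2<\sigma^2/m$, we have $w(t)\to w^*$.*

*(b) For FedAvg with $(E-1)\zeta^2>\sigma^2/m$, the flow converges and $K(t)\to\lambda_*I$. Its limit $w_\infty$ tends to $X^\top Xw^*$ as $\eta\to0$, and*

$$
\lim_{\eta\to0}\|w_\infty-w^*\|^2\ge\Big(1-\frac{n\kappa}{D}\Big)\|w^*\|^2 .
$$

Theorem 5 transfers these conclusions to the algorithms, by taking $T$ large and then $\varepsilon$ small. All the flows keep the training loss at zero. When $n\kappa\ll D$, crossing the threshold takes FedAvg from exact recovery to almost the error of the zero predictor.

## 5 Limitation and Conclusion

Theorems 2–4 use exact gradients and full participation. They restrict the possible limits without proving convergence, and they place no restriction on points where all clients are stationary. Theorem 3 does not exclude fixed points on the exceptional set of non-rich parameters. In Theorem 2, large sharpness can come from small weights, so that theorem alone says nothing about test error. Theorems 5 and 7 assume small label heterogeneity with the structure (2), which requires $m>n$ when $\zeta>0$. We report no experiments.

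Within these limits, the results determine where the dispersion term leads. Persistent disagreement forces the sharpness of FedAvg up to $1/\eta$, and mini-batch noise lowers that value by an explicit amount. This selection can destroy generalization at zero training loss, and both FedSAM and SCAFFOLD can prevent it.

## Appendix A: A sharpness analysis of FedAvg

### Proof of Lemma 1

Fix a client, drop the index $j$, and call its loss $f$. Suppose that $\|\nabla^2f\|\le1/\eta$ on the ball with diameter $[y,y']$, and let $g,g'$ be the gradients at $y,y'$. The point $z=\frac12(y+y')+\frac\eta2(g-g')$ lies in this ball, so

$$
f(y)+\langle g,z-y\rangle-\frac{\|z-y\|^2}{2\eta}\le f(z)\le f(y')+\langle g',z-y'\rangle+\frac{\|z-y'\|^2}{2\eta}.
$$

Rearranging gives the interpolation inequality of Taylor, Hendrickx and Glineur (2017):

$$
f(y)-f(y')\le\tfrac12\langle g+g',y-y'\rangle+\frac{\|y-y'\|^2}{4\eta}-\frac\eta4\|g-g'\|^2. \tag{7}
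$$

Write $f_k=f(\omega_{jk})$, $G=\sum_{k<E}g_k$ and $N=\sum_{k<E}\|g_k\|^2$. Applied to consecutive iterates, (7) gives

$$
f_k-f_{k+1}\ge\frac\eta2\|g_k\|^2+\frac\eta4\|g_{k+1}\|^2 .
$$

Summing over $k\le E-2$ yields

$$
\frac{f_0-f_{E-1}}{\eta}\ge\tfrac34N-\tfrac14\|g_0\|^2-\tfrac12\|g_{E-1}\|^2 .
$$

Next apply (7) to iterates $0$ and $E-1$, whose difference is $\eta(G-g_{E-1})$. Expanding gives

$$
\frac{f_0-f_{E-1}}{\eta}\le\tfrac14\|G\|^2+\tfrac12\langle g_0,G\rangle-\tfrac14\|g_0\|^2-\tfrac12\|g_{E-1}\|^2 .
$$

Hence $3N\le\|G\|^2+2\langle g_0,G\rangle\le2\|G\|^2+\|g_0\|^2$, and

$$
\sum_{l<k}\langle g_k,g_l\rangle=\frac{\|G\|^2-N}{2}\ge\frac{N-\|g_0\|^2}{4}.
$$

Finally, $\|g_1\|\ge(1-\eta\Lambda)\|g_0\|$ implies $(1-\eta\Lambda)^2N\le2(N-\|g_0\|^2)$. ∎

### Proof of Theorem 2

Suppose that some $\nabla\mathcal L_j(\theta)\ne0$ and that $\limsup\eta\Lambda(\omega_r)<1$. Put

$$
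\theta_r=\frac{\omega_r}{\|\omega_r\|},\qquad \eta_r=\frac{\eta}{\|\omega_r\|^2},\qquad u_r=\frac{\omega_{r+1}-\omega_r}{\|\omega_r\|}.
$$

By scale invariance, $u_r$ is the displacement of a round started at $\theta_r$ with learning rate $\eta_r$. Also $\eta_{r+1}=\eta_r/\|\theta_r+u_r\|^2$.

Differentiating $\langle\omega,\nabla\mathcal L_j(\omega)\rangle=0$ gives $\nabla^2\mathcal L_j(\omega)\omega=-\nabla\mathcal L_j(\omega)$. Thus $\eta\Lambda(\omega_r)\ge\eta_r\|\nabla\mathcal L_j(\theta_r)\|$, so $\eta_r$ is bounded. By (1) and Lemma 1, there is $c>0$ such that for large $r$,

$$
\|\theta_r+u_r\|\,\langle\theta_r,\theta_{r+1}\rangle=1+\langle\theta_r,u_r\rangle\le1-c\eta_r^2. \tag{8}
$$

Fix $\beta>0$. We have $\langle\theta_r,\theta_{r+1}\rangle\to1$. So if $\eta_r\ge\beta$ at a sufficiently late round, (8) makes $\eta_r$ grow geometrically from then on. This contradicts boundedness, and therefore $\eta_r\to0$.

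Both $u_r$ and $\theta_{r+1}-\theta_r$ now equal $-E\eta_r\nabla\mathcal L(\theta)+o(\eta_r)$. In particular $1/\eta_{r+1}\le1/\eta_r+O(1)$, so $\sum_r\eta_r=\infty$. Convergence of $\theta_r$ then forces $\nabla\mathcal L(\theta)=0$. Hence $u_r=o(\eta_r)$, and for large $r$,

$$
\|\theta_r+u_r\|^2\le1-2c\eta_r^2+o(\eta_r^2)<1 .
$$

Thus $\eta_r$ is eventually increasing, which contradicts $\eta_r\to0$.

For optimality, let $\varphi$ be the polar angle in $\mathbb R^2$. Take two smooth scale-invariant losses that equal $\frac12(\varphi\mp\beta)^2$ for $|\varphi|\le1$, with $\beta$ small. Let $\omega=(R,0)$ with $R^2=\eta\beta/\tan\beta$. The first local steps land at $(R,\pm R\tan\beta)$, where the clients are stationary. So $\omega$ is a fixed point for every $E$. Its client gradients are nonzero, and $\Lambda(\omega)=(1+O(\beta))/R^2=(1+O(\beta))/\eta$. ∎

### Proof of Theorem 3

All implied constants depend only on $F$ and $\mathcal K$. By richness and compactness, there is a vector $v=O(1)$ such that, at $\omega$,

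$$
\langle v,\nabla F_a\rangle=0,\qquad \langle v,\nabla^2F_a\nabla F_b\rangle=-\langle\nabla F_a,\nabla F_b\rangle\qquad\text{for all }a,b.
$$

Then $t_a=\nabla^2F_a(\omega)v+\nabla F_a(\omega)$ is orthogonal to every $\nabla F_b(\omega)$.

Fix a client. Put $d_k=\omega_{jk}-\omega$ and $P=\eta\sum_k\|g_k\|$, so that $\|d_k\|\le\min(\delta,P)$. By the chain rule, $g_k=\sum_ae_{ka}\nabla F_a(\omega_{jk})$ for some $e_k\in\mathbb R^n$. For small $\delta_0$ the Jacobian has uniformly full rank at these points, so $\|e_k\|=O(\|g_k\|)$. It follows that $\langle t_a,g_l\rangle=O(\delta\|g_l\|)$, and hence $\langle t_a,d_k\rangle=O(\delta P)$. Taylor's formula gives

$$
\langle v,\nabla F_a(\omega_{jk})\rangle=\langle\nabla^2F_a(\omega)v,d_k\rangle+O(\delta P)=-\langle\nabla F_a(\omega_{jk}),d_k\rangle+O(\delta P).
$$

Multiply by $\eta e_{ka}$ and sum over $a$ and $k$:

$$
\Big\langle v,\eta\sum_kg_k\Big\rangle=\eta^2\sum_{l<k}\langle g_k,g_l\rangle+O(\delta P^2).
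$$

At a fixed point, the left side sums to zero over the clients. Also $P^2\le E\eta^2\sum_k\|g_k\|^2$. If $\eta\Lambda\le1$, Lemma 1 therefore gives

$$
0\ge\Big(\frac{(1-\eta\Lambda)^2}{8}-O(E\delta)\Big)\sum_{j,k}\|g_{jk}\|^2 .
$$

The sum is positive because $\delta>0$, which proves the bound. If $\eta\Lambda>1$, the bound is immediate. ∎

**Richness of tanh networks.** A single neuron computes $f_a(\beta,w)=\beta\tanh z_a$, where $z_a=\langle w,x_a\rangle$. Suppose that

$$
\sum_a\mu_a\nabla f_a+\sum_{a,b}M_{ab}\nabla^2f_a\nabla f_b
$$

vanishes identically. Setting $\beta=0$ gives

$$
\sum_a\mu_a\tanh z_a=0,\qquad \sum_{a,b}M_{ab}\tanh'(z_a)\tanh(z_b)\,x_a=0 .
$$

Both identities extend meromorphically to complex $w$. Consider a generic point of the hyperplane $z_a=i\pi/2$. The pole in the first identity gives $\mu_a=0$. The triple pole in the second gives $M_{aa}=0$. The double pole then gives $\sum_{b\ne a}M_{ab}\tanh z_b=0$ on the hyperplane. Since any three inputs are independent, each $\tanh z_b$ has a pole there at which the others are finite. Hence $M=0$.

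For a network, the $n+n^2$ vectors are concatenations of these fields over the neurons. Each added neuron can be chosen to lower the dimension of the space of linear relations, until none is left. So a rich parameter exists at width $n+n^2$. By analyticity, almost every parameter is then rich.

### Proof of Theorem 4

Put $\tau=E\eta$, and let $\Phi$ be the round map. Uniformly in $E$, and in the $C^1$ norm near $\mathcal K$, we have $\omega_{jk}=\omega-k\eta\nabla\mathcal L_j(\omega)+O(\tau^2)$. Substituting this into the gradients gives, in the same norm,

$$
\Phi=\mathrm{id}-\tau\nabla W+O(\tau^3),\qquad W=\mathcal L-\frac{(E-1)\eta}{4m}\sum_j\|\nabla\mathcal L_j\|^2 .
$$

At a fixed point $\omega\in\mathcal K$, we get $\nabla W=O(\tau^2)$ and $\nabla\mathcal L=O(\tau)$. By compactness, $\frac1m\sum_j\|S\nabla\mathcal L_j(\omega)\|^2\ge c>0$ for small $\tau$. The symmetry gives $\nabla\mathcal L_j(e^{tS}\omega)=e^{-tS}\nabla\mathcal L_j(\omega)$, so

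$$
\frac{d^2}{dt^2}W(e^{tS}\omega)\Big|_{t=0}=-\frac{(E-1)\eta}{m}\sum_j\|S\nabla\mathcal L_j(\omega)\|^2\le-\frac{c\tau}2 .
$$

The left side equals $\langle S\omega,\nabla^2W\,S\omega\rangle+O(\tau^2)$. Thus the symmetric matrix $I-\tau\nabla^2W$ has an eigenvalue at least $1+c'\tau^2$.

By the Bauer–Fike theorem and continuity of eigenvalues, a perturbation of norm $\nu$ leaves an eigenvalue within $2d\nu$ of this one. Here $\nu=O(\tau^3)$. So $D\Phi(\omega)$ has an eigenvalue of modulus greater than one when $\tau$ is small.

For the last claim we argue as in Lee et al. (2019). The map $\Phi$ is a local diffeomorphism near $\mathcal K$. By the center-stable manifold theorem (Shub 1987, Theorem III.7), each unstable fixed point has a neighborhood in which the orbits that never leave lie on a submanifold of positive codimension. Countably many such neighborhoods cover the fixed points. Preimages of null sets under a local diffeomorphism are null, which finishes the proof. ∎

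## Appendix B: The implicit regularizers

### Proof of Theorem 5

**Expansion of one round.** Choose a compact neighborhood $U\subset\Gamma$ of the path on which all eigenvalues of $K$ are stable. Write $\omega_r=p_r+\varepsilon J(p_r)^\top\alpha_r$, where $p_r$ is the nearest point of $\Gamma$. Let $h_r=\alpha_r$ for FedAvg and FedSAM. For SCAFFOLD, let $h_r$ also contain the vectors $b_j/\varepsilon$, which sum to zero. Let $\Xi_r$ collect the vectors $c_j+\xi_{jk}$ of round $r$.

Suppose that $p=p_r\in U$ and $\|h_r\|\le R$. The gradient $g_{jk}$ is evaluated at a point $p+\varepsilon y_{jk}+O_R(\varepsilon^2)$, where $y_{jk}$ is linear in $(h_r,\Xi_r)$. Put $e_{jk}=Jy_{jk}-c_j-\xi_{jk}$, and let $\Pi$ be the projection onto the tangent space at $p$. Since $\Pi J^\top=0$,

$$
g_{jk}=\varepsilon J^\top e_{jk}+O_R(\varepsilon^2),\qquad
\Pi g_{jk}=\varepsilon^2\sum_a(e_{jk})_a\,\Pi\nabla^2F_a\,y_{jk}+O_R(\varepsilon^3).
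$$

In all three methods the server moves by $-\frac\eta m\sum_{j,k}g_{jk}$. For a normal vector $\nu=O(\varepsilon)$ and a tangent vector $t=O(\varepsilon^2)$, the point of $\Gamma$ nearest to $p+\nu+t$ is $p+t+O(\varepsilon^3)$. Therefore

$$
\begin{aligned}
h_{r+1}&=A(p_r)h_r+B(p_r)\Xi_r+O_R(\varepsilon),\\
p_{r+1}&=p_r+\varepsilon^2Q(p_r,h_r,\Xi_r)+O_R(\varepsilon^3),
\end{aligned} \tag{9}
$$

where $Q=-\frac\eta m\sum_{j,k,a}(e_{jk})_a\Pi\nabla^2F_a\,y_{jk}$ is quadratic in $(h,\Xi)$. All coefficients are smooth in $p$.

On the component of $\alpha$ along an eigenvector of $K$, the matrix $A$ acts as $x^E$. For SCAFFOLD it acts as $1-s_E/E$ on the corresponding normal component of the corrections, and as zero on their tangent components. The corrections do not affect the linear update of $\alpha$, because they sum to zero. Since $0<s_E\le E$, the spectral radius of $A$ is below one throughout $U$.

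**The fast variables stay bounded.** The norms $\|h\|_p^2=\sum_{i\ge0}\|A(p)^ih\|^2$ depend smoothly on $p$ and are uniformly equivalent to the Euclidean norm. The matrix $A(p)$ contracts them by a uniform factor $1-c$. Hence

$$
\|h_{r+1}\|_{p_{r+1}}\le(1-c)\|h_r\|_{p_r}+C_0+O_R(\varepsilon),
$$

where $C_0$ does not depend on $R$. Choose $R$ large and then $\varepsilon$ small. Since $h_0=0$, induction gives $\|h_r\|\le R$ until $p_r$ leaves $U$.

**Averaging.** We use a Poisson equation, as in Benveniste, Métivier and Priouret (1990). Freeze $p$, and consider the linear chain $h^{(i+1)}=Ah^{(i)}+B\Xi_i$ started at $h$. Let $V(p)$ be the stationary mean of $Q$, and put

$$
\chi(p,h)=\sum_{i\ge0}\big(\mathbb E\,Q(p,h^{(i)},\Xi_i)-V(p)\big).
$$

This series and its derivatives converge geometrically on bounded sets. It satisfies

$$
\chi(p,h)-\mathbb E\chi(p,Ah+B\Xi)=\mathbb EQ(p,h,\Xi)-V(p).
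$$

By (9), the increment of $p_r+\varepsilon^2\chi(p_r,h_r)$ is therefore the sum of $\varepsilon^2V(p_r)$, a martingale difference of size $O(\varepsilon^2)$, and a remainder $O(\varepsilon^3)$.

Stop the process when $p_r$ leaves $U$. Over $T/\varepsilon^2$ rounds the remainders sum to $O(\varepsilon)$. By Doob's inequality, the martingale stays $O(\varepsilon/\sqrt\gamma)$ with probability at least $1-\gamma$. On that event, Grönwall's inequality keeps $p_r$ within $O(\varepsilon)$ of the solution of $\dot p=V(p)$. Once $V$ is identified with the field in (6), this excludes an exit from $U$ for small $\varepsilon$ and proves the theorem.

**The form of the drift.** In the stationary chain the corrections have no tangent component, so $y_{jk}=J^\top\alpha'_{jk}$ for some $\alpha'_{jk}\in\mathbb R^n$. Thus

$$
V=\sum_{a,b}M_{ab}\,\Pi\nabla^2F_a\nabla F_b,\qquad M=-\frac\eta m\sum_{j,k}\mathbb E\big[e_{jk}\,\alpha_{jk}'^{\top}\big]. \tag{10}
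$$

The linear chain decouples in an eigenbasis of $K$. By (2), $M$ is diagonal in that basis. We show below that its entries are $-2\psi'(\lambda)$. Since $\nabla K_{ab}=\nabla^2F_a\nabla F_b+\nabla^2F_b\nabla F_a$, this gives

$$
V=-\Pi\sum_{a,b}\psi'(K)_{ab}\nabla K_{ab}=-\nabla_\Gamma\operatorname{tr}\psi(K),
$$

which is the field in (6). From here on we work in one eigendirection, so all variables are scalars.

**FedAvg and FedSAM.** Let $\alpha_{jk}$ be the local coordinate, and put $f_{jk}=\lambda\alpha_{jk}-c_j-\xi_{jk}$. Then

$$
\alpha'_{jk}=\alpha_{jk}+\rho f_{jk},\qquad e_{jk}=(1+\rho\lambda)f_{jk},\qquad
\alpha_{j,k+1}=x\alpha_{jk}+\tilde\eta(c_j+\xi_{jk}).
$$

The server coordinate has stationary mean zero and variance $\tilde\eta^2\sigma^2/(m(1-x^2))$. It follows that $\mathbb E\alpha_{jk}=\tilde\eta s_kc_j$, that $\mathbb Ef_{jk}=-x^kc_j$, and that

$$
\sum_k\operatorname{Var}\alpha_{jk}=\frac{\tilde\eta^2\sigma^2}{1-x^2}\sum_{k<E}\Big(\frac{x^{2k}}m+1-x^{2k}\Big)=\frac{\tilde\eta^2\sigma^2\mathcal N}{1-x}. \tag{11}
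$$

The noise $\xi_{jk}$ is independent of $\alpha_{jk}$. Also $\sum_{k<E}x^ks_k=\mathcal D$ and $\tilde\eta\lambda=1-x$. Hence

$$
\frac1m\sum_{j,k}\mathbb E[f_{jk}\alpha_{jk}]=\tilde\eta(\sigma^2\mathcal N-\zeta^2\mathcal D),
$$

$$
\frac1m\sum_{j,k}\mathbb Ef_{jk}^2=\zeta^2q+\sigma^2\big(E+(1-x)\mathcal N\big).
$$

The diagonal entry of $-M$ is $\tilde\eta$ times the first expression plus $\tilde\eta\rho$ times the second. This gives (4), and setting $\rho=0$ gives (3).

**SCAFFOLD.** Write $b_j=\varepsilon J^\top\beta_j$ and $d_j=c_j+\beta_j$. Let $n_j=\sum_kx^{E-1-k}\xi_{jk}$, and let $\bar n$ be its average over the clients. Then

$$
\alpha_{j,k+1}=x\alpha_{jk}+\eta(d_j+\xi_{jk}),\qquad
d_j^+=\Big(1-\frac{s_E}E\Big)d_j-\frac{n_j-\bar n}E .
$$

At stationarity, $d_j$ has mean zero and variance

$$
v_d=\frac{\sigma^2(1-\frac1m)q}{s_E(2E-s_E)}.
$$

Every $\alpha_{jk}$ then has mean zero, so the diagonal entry of $-M$ is $\frac{\eta\lambda}m\sum_{j,k}\mathbb E\alpha_{jk}^2$.

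The contribution $\eta s_kd_j$ to $\alpha_{jk}$ is independent of the current round's noise. Its cross term with the server coordinate sums to zero over the clients. It therefore adds $\eta^2v_d\sum_ks_k^2$ to the client average of (11). Multiplying by $\eta\lambda=1-x$ gives (5). ∎

### Proof of Corollary 6

The sign of (3) is that of the polynomial

$$
H(x)=\sigma^2\big(E-(1-\tfrac1m)q\big)-\zeta^2x\,s_{E-1}s_E .
$$

It is positive on $(-1,0)$, and $H'<0$ on $[0,1]$. Moreover $H(0)\ge0$, with equality exactly when $\sigma=0$, and $H(1)=E\big(\sigma^2/m-(E-1)\zeta^2\big)$. This proves part 1, the shape of $\psi$ in part 2, and the case $\sigma=0$ of part 3.

At a rich point, the vectors $\Pi\nabla^2F_a\nabla F_b$ in (10) are independent. So $V=0$ forces $\psi'(K)=0$, which completes part 2. For fixed $z>0$ we have $H(1-z/\sqrt E)/E\to\sigma^2-\zeta^2/z^2$, which completes part 3.

In (4), the coefficient of $\sigma^2$ is positive and that of $\zeta^2$ is $\tilde\eta(\rho q-\tilde\eta\mathcal D)$. Let $\rho\ge(E-1)\eta$. There are three cases.

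- If $x\le0$, then $\mathcal D\le0$.
- If $\rho\lambda\le1$, then $\tilde\eta\le2\eta$, and the Cauchy–Schwarz inequality gives $\mathcal D<(E-1)q/2$.
- If $x>0$ and $\rho\lambda>1$, then $s_E^2/q\le(1+x)/(1-x)$, so $\tilde\eta\mathcal D\le xq/\lambda$.

In each case $\tilde\eta\mathcal D<\rho q$. In the other direction, $s_E^2/q=E+O(\lambda^2)$ as $\lambda\to0$, so

$$
\tilde\eta\mathcal D/q=\tfrac12(E-1)\eta(1+\rho\lambda)+O(\lambda^2).
$$

For small $\lambda>0$ this exceeds $\rho$ whenever $\rho\le(E-1)\eta/2$. This proves part 4. Part 5 follows directly from (5). ∎

**Arbitrary offsets.** The derivation of (10) did not use isotropy. For FedAvg with $\sigma=0$ and arbitrary offsets of sum zero, the same calculation gives $M_{aa}=\eta^2\mathcal D(x_a)\frac1m\sum_jc_{ja}^2$ in an eigenbasis of $K$. At a rich rest point $M=0$. For $E\ge2$, the only zero of $\mathcal D$ in $(-1,1)$ is $x=0$. Hence $Kc_j=c_j/\eta$ for every $j$. The client gradient $-\varepsilon J^\top c_j$ therefore lies in the eigenspace of $J^\top J$ for the eigenvalue $1/\eta$.

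## Appendix C: Sparse regression

### Proof of Theorem 7

Let $X_i$ be the columns of $X$, so that $\|X_i\|^2=n/D$. Put $z=uv$. Then $K=X\operatorname{diag}\big(2\sqrt{w^2+z^2}\big)X^\top$. With a Lagrange multiplier $\mu(t)$, the flow (6) reads

$$
\frac{\dot u_i}{u_i}=-2X_i^\top\psi'(K)X_i+X_i^\top\mu,\qquad
\frac{\dot v_i}{v_i}=-2X_i^\top\psi'(K)X_i-X_i^\top\mu .
$$

Thus $\log(u/v)=\operatorname{arsinh}(w/z)$ stays in the range of $X^\top$. Equivalently, $w$ is the unique solution of

$$
\min_{Xw=Xw^*}\ \sum_i\phi_{z_i}(w_i),\qquad \phi_z(w)=\int_0^{|w|}\operatorname{arsinh}(y/z)\,dy. \tag{12}
$$

In every case of the theorem, $\psi'(\lambda)=\eta^2h(\eta\lambda)$ for a smooth function $h$ that does not depend on $\eta$. After rescaling time by $4\eta^2$,

$$
\frac d{dt}\log z_i=-X_i^\top h(\eta K)X_i. \tag{13}
$$

**Part (a).** In these cases (3)–(5) give $h(0)>0$. Let $I$ be the support of $w^*$. By the null space property and compactness, there are $\gamma\in(0,\frac12)$ and $c>0$ such that

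$$
(1-\gamma)\|e_{I^c}\|_1-(1+\gamma)\|e_I\|_1\ge c\|e\|_1\qquad\text{for all }e\in\ker X .
$$

Take $\eta$ so small that every $\lambda\in(0,4\operatorname{tr}K(0)]$ is stable and satisfies $|h(\eta\lambda)/h(0)-1|\le\gamma$. The regularizer does not increase along the flow, so by continuity $\operatorname{tr}K(t)\le3\operatorname{tr}K(0)$. Hence $u$, $v$ and $w$ are bounded. With $c_0=h(0)n/D$, equation (13) gives

$$
(1-\gamma)c_0t\le\log\frac a{z_i(t)}\le(1+\gamma)c_0t .
$$

In particular $z$ stays positive, so the flow exists for all time.

For bounded $w$ and $0<z\le a$, we have $\phi_z(w)=|w|\log(a/z)+O(1)$. Comparing $w(t)$ with $w^*$ in (12) shows that $e=w(t)-w^*$ satisfies

$$
(1-\gamma)\|e_{I^c}\|_1\le(1+\gamma)\|e_I\|_1+O(1/t).
$$

Therefore $\|e\|_1=O(1/t)$.

**Part (b), growth phase.** Put $Z_*=\eta\lambda_*\in(0,1]$, which does not depend on $\eta$. By (3) and Corollary 6, $h<0$ on $[0,Z_*)$, $h(Z_*)=0$ and $h'(Z_*)>0$. Let $Z=2\eta z$ and $\Delta=\max_{i,l}\log(Z_i/Z_l)$. Initially $Z=2\eta a\mathbf 1$ and $\Delta=0$.

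While $\Delta\le\log2$, the vector $w$ is bounded independently of $\eta$. Indeed, let $\bar z=\max_iz_i$. Using (12), then concavity of $\operatorname{arsinh}$, and then convexity of $\phi_{\bar z}$, we get

$$
\phi_{\bar z}(w_i)\le\sum_l\phi_{z_l}(w^*_l)\le2D\,\phi_{\bar z}(\|w^*\|_\infty)\le\phi_{\bar z}(2D\|w^*\|_\infty).
$$

Since $XX^\top=I$, it follows that $\eta K=Z_1I+O(Z_1\Delta+\eta)$. For small $\Delta$ and $Z_1\le Z_*$, equation (13) becomes

$$
\frac d{dt}\log Z_i=-\frac nD\,h(Z_1)+O(Z_1\Delta+\eta). \tag{14}
$$

Fix a small $\gamma>0$. As long as $Z_1\le Z_*-\gamma$, and $\Delta$ and $\eta$ are below thresholds depending on $\gamma$, the quantity $\log Z_1$ grows at a rate at least $c_\gamma>0$. This period lasts $O_\gamma(\log(1/\eta))$, and $\int Z_1\,dt=O_\gamma(1)$ over it.

By (14), $\dot\Delta\le C(Z_1\Delta+\eta)$ almost everywhere. Grönwall's inequality gives $\Delta=O_\gamma(\eta\log(1/\eta))$. For small $\eta$, the threshold on $\Delta$ is therefore never reached. The flow arrives at a point with $\|Z-Z_*\mathbf 1\|_\infty\le2\gamma$.

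**Part (b), convergence phase.** The optimality conditions of (12) are

$$
Xw=Xw^*,\qquad \frac1{2\eta}\operatorname{arsinh}\frac{2\eta w}{Z}=X^\top\mu' .
$$

They extend smoothly to $\eta=0$, where they form a nonsingular linear system in $(w,\mu')$. By the implicit function theorem, $w$ is a smooth function of $(Z,\eta)$ near $(Z_*\mathbf 1,0)$. Its value at that point is $X^\top Xw^*$. Consequently $Y(Z)=\sqrt{Z^2+4\eta^2w^2}$ has Jacobian $I+O(\eta^2)$.

Define $\mathcal Ay=X\operatorname{diag}(y)X^\top$ and

$$
R=\eta K-Z_*I=\mathcal A(Y-Z_*\mathbf 1).
$$

Equation (13) gives

$$
\dot Z=-h'(Z_*)\operatorname{diag}(Z)\,\mathcal A^*R+O(\|R\|^2).
$$

Because $R$ lies in the range of $\mathcal A$, we have $\|\mathcal A^*R\|\ge c\|R\|_F$. On a fixed small neighborhood of $Z_*\mathbf 1$, and for small $\eta$, it follows that

$$
\frac d{dt}\|R\|_F^2=2\langle\mathcal A^*R,\ DY\,\dot Z\rangle\le-c'\|R\|_F^2 .
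$$

Thus $R$ decays exponentially, and $Z$ travels a further distance $O(\gamma)$, with constants independent of $\gamma$ and $\eta$. For small $\gamma$ it stays in the neighborhood. The flow therefore converges, and $K\to\lambda_*I$. In both phases $\eta\|K\|<2$, so the eigenvalues remain stable.

Since $\gamma$ was arbitrary, $w_\infty\to X^\top Xw^*$ as $\eta\to0$. Finally,

$$
\|w^*-X^\top Xw^*\|^2=\|w^*\|^2-\|Xw^*\|^2,\qquad
\|Xw^*\|^2\le\frac nD\|w^*\|_1^2\le\frac{n\kappa}D\|w^*\|^2 ,
$$

which gives the stated bound. ∎
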